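# Explicit Proxy Points and Deterministic HSS Approximation of Toeplitz Matrices without Analyticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchically semiseparable (HSS) approximations of Toeplitz matrices can be built in polylogarithmic time when the entries come from a slowly growing analytic function. We show that compressibility alone suffices. Let $T$ be any $n\times n$ Toeplitz matrix, with $n$ a power of two, and suppose that its two largest off-diagonal blocks are entrywise within $\tau$ of rank $k$. Given $k$ and $\delta$, a deterministic algorithm reads an explicit set of diagonals that does not depend on $T$. In $O(k^2\log^9(n/\delta))$ exact arithmetic operations, it returns an HSS form of rank $O(k\log^2(n/\delta))$ with entrywise error at most $O(\sqrt k\log(n/\delta))\,\tau+\delta\|T\|_{\max}$. Up to logarithms, the factor $\sqrt k$ is optimal among sublinear algorithms, including randomized ones. The analysis also gives explicit proxy points that work for all translation-invariant kernels on a grid of fixed dimension. Consequences for inversion, determinants and multilevel Toeplitz matrices are discussed.

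**Key words.** Toeplitz matrix, proxy point method, HSS matrix, entrywise approximation, sparse Fourier transform, sublinear complexity

## 1. Introduction

Once a matrix is in a rank-structured format such as the HSS form [16], products and solves become cheap, and the main expense is often the construction of that form. Proxy point methods [14, 17, 18] reduce this expense by replacing a large set of points with a small one. For a Toeplitz matrix, the resulting bases can also be reused along each level of the hierarchy, so the cost may be far below the matrix size.

Lepilov and Xia [12] carry out this program for Toeplitz matrices generated by univalent functions. They bound the proxy point error by a contour integral, control the integrand with the growth theorem, and construct an HSS form in $O(\log^5n)$ operations. They also show a limit of the approach. For the entries $\cos(\pi(i-j)/4)$, the number of proxy points they observe grows linearly with $n$, although the matrix has rank two. This raises the question of which Toeplitz matrices can be compressed in polylogarithmic time, and where the proxy points should be placed when no suitable contour exists.

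Here we show that a polylogarithmic numerical HSS rank is enough. For a Toeplitz matrix $T$ whose order $n$ is a power of two, let $\tau_k(T)$ be the larger of the entrywise distances from its two $n/2\times n/2$ off-diagonal blocks to the matrices of rank at most $k$. Every approximation of HSS rank $k$ has entrywise error at least $\tau_k(T)$. Theorem 3.3 constructs an HSS form $\tilde T$ of rank $O(k\log n\log(n/\delta))$ with

$$\|T-\tilde T\|_{\max}\le C\sqrt{k\log n\log(n/\delta)}\;\tau_k(T)+\delta\|T\|_{\max}.\tag{1.1}$$

The construction is deterministic and takes $O(k^2\log^9(n/\delta))$ operations. It assumes no smoothness, symmetry or positivity. The rank can be lowered to $4k$ if the error is measured in the root-mean-square sense. Theorem 2.4 gives the corresponding proxy points, whose number and location do not depend on the kernel.

Apart from [12], the closest results concern low-rank approximation of positive semidefinite Toeplitz matrices [9, 15] and Hankel matrices [10] from few entries. These methods are randomized and use the Frobenius norm. Quasi-optimal HSS approximation of general matrices [4] and compression of Toeplitz matrices in Fourier space [5] cost at least linear time. To our knowledge, a deterministic sublinear construction with a guarantee such as (1.1) was not known.

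Our main observation is that entrywise closeness to low rank forces a translation-invariant kernel to be locally a short trigonometric sum. The remainder is small pointwise, and smaller still in mean square on every pseudorandom set. This holds although the low-rank matrix need not be translation invariant. Several tools are borrowed. Averaging a low-rank matrix over a group is a standard device in communication complexity [11]. The point sets adapt a construction of Ajtai, Iwaniec, Komlós, Pintz and Szemerédi [1]. The recovery step follows the hashing, filtering and median pattern of sparse Fourier transforms [7], in particular the deterministic ones [2, 8, 13].

Section 2 contains the accuracy analysis, and Section 3 the HSS construction. Section 4 gives an example and lower bounds. Section 5 treats multilevel matrices and scattered points.

We use the following conventions.

- Intervals of indices consist of integers, and $\mathbb Z_N=\mathbb Z/N\mathbb Z$.
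- We write $e(\theta)=\exp(2\pi i\theta)$, and $\langle\theta\rangle$ is the distance from $\theta$ to $\mathbb Z$.
- For a matrix $A$, let $\|A\|_{\max}=\max|A_{xy}|$ and $\eta_k(A)=\min\{\|A-A'\|_{\max}:\operatorname{rank}A'\le k\}$. Thus $\eta_k(A)\le\sigma_{k+1}(A)$.
- Constants depend only on the dimension $d$ of the grid.
- Costs count exact arithmetic operations, comparisons, evaluations of elementary functions, and operations on integers of logarithmic length.

## 2. Accuracy analysis for proxy points on a grid

Let $m\ge2$ be a power of two. Evaluate a translation-invariant kernel between two cubes of side $m$ in $\mathbb Z^d$, and reverse the order of the columns. The result has the form

$$H=\big(h(x+y)\big)_{x,y\in[0,m)^d},\tag{2.1}$$

where $h$ is an arbitrary complex function on $[0,2m-2]^d$. We extend $h$ by zero outside this box. We first study the periodic analogue of (2.1), and then reduce to it.

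### 2.1. Kernels on a cyclic group

For $f:\mathbb Z_N\to\mathbb C$, write $f(x)=\sum_\xi\hat f(\xi)e(\xi x/N)$ and $C_f=(f(x+y))_{x,y\in\mathbb Z_N}$. A probability distribution $\mu$ on $\mathbb Z_N$ has *bias at most* $\varepsilon$ if $|\mathbb E_{x\sim\mu}e(\xi x/N)|\le\varepsilon$ for all $\xi\ne0$. In that case, expanding the square shows that for every function $g$ and shift $u$,

$$\Big|\,\mathbb E_{x\sim\mu}|g(u+x)|^2-\sum_\xi|\hat g(\xi)|^2\Big|\le\varepsilon\Big(\sum_\xi|\hat g(\xi)|\Big)^2.\tag{2.2}$$

**Proposition 2.1.** *Suppose that $\eta_K(C_f)\le\eta$, where $K\ge1$. Let $F$ be the sum of the $K$ largest Fourier terms of $f$ (all of them if $K\ge N$), and let $v=f-F$. If $\mu$ has bias at most $1/(2K)$, then*

$$\|v\|_\infty\le4\sqrt K\,\eta,\qquad \mathbb E_{x\sim\mu}|v(u+x)|^2\le16\eta^2\quad\text{for all }u,\tag{2.3}$$

*and*

$$\|f\|_\infty\le\sqrt{2K}\max_{\operatorname{supp}\mu}|f|+10\sqrt K\,\eta.\tag{2.4}$$

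*Proof.* Choose $A$ of rank at most $K$ with $\|C_f-A\|_{\max}\le\eta$. With the unitary matrix $\Phi=(e(\xi x/N)/\sqrt N)_{x,\xi}$, we have $C_f=N\Phi\operatorname{diag}(\hat f)\Phi^T$. Hence $C_F$ is a best approximation of rank at most $K$ in the Frobenius norm, and $\|C_v\|_F\le\|C_f-A\|_F\le N\eta$. The matrix $D=A-C_F$ therefore satisfies

$$\operatorname{rank}D\le2K,\qquad\|D-C_v\|_{\max}\le\eta,\qquad\|D\|_F\le2N\eta.$$

Average it along antidiagonals, setting $v_1(s)=N^{-1}\sum_xD_{x,s-x}$. Averaging preserves the entrywise bound, so $\|v-v_1\|_\infty\le\eta$.

The numbers $\hat v_1(\xi)$ are the diagonal entries of $N^{-1}\Phi^*D\bar\Phi$. The sum of their moduli is at most the nuclear norm of this matrix, which is at most $\sqrt{2K}$ times its Frobenius norm. Thus

$$\sum_\xi|\hat v_1(\xi)|\le\sqrt{8K}\,\eta,\qquad\sum_\xi|\hat v_1(\xi)|^2\le4\eta^2.$$

It follows that $\|v_1\|_\infty\le\sqrt{8K}\eta$ and, by (2.2), that $\mathbb E|v_1(u+x)|^2\le8\eta^2$. Since $\sqrt8+1<4$, this proves (2.3).

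Finally, $(\sum|\hat F|)^2\le K\sum|\hat F|^2$, so (2.2) gives $\mathbb E|F|^2\ge\frac12\sum|\hat F|^2$. Therefore

$$\|F\|_\infty\le\sqrt{2K}\,(\mathbb E|F|^2)^{1/2}\le\sqrt{2K}\Big(\max_{\operatorname{supp}\mu}|f|+4\eta\Big).$$

Adding $\|v\|_\infty$ gives (2.4). ∎

### 2.2. Location of the points

Let $N=2^\lambda\ge4$, and let $q$ be an integer with $2^q\ge4K$. Let $\mathcal P$ consist of the first $J=8K\lambda+1$ odd primes, and let $P=O(J\log J)$ be the largest of them.

Let $(g_s)$ be the $q$-fold convolution of the uniform distribution on $[0,4P)$. It is supported in $[0,4Pq)$. Its transform $G(\theta)=\sum_sg_se(s\theta)$ satisfies

$$|G(\theta)|=\left|\frac{\sin4P\pi\theta}{4P\sin\pi\theta}\right|^q\le2^{-q}\qquad\text{if }\langle\theta\rangle\ge\frac1{4P}.\tag{2.5}$$

From now on, $\mu$ is the distribution of

$$s\,p^{-1}\bmod N,\qquad p\text{ uniform in }\mathcal P,\quad s\sim(g_s),\tag{2.6}$$

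where $p$ and $s$ are independent and $p^{-1}$ is the inverse modulo $N$. Our algorithms use the entire support of $\mu$, which has at most $4PqJ$ points. Put $\theta_p(\xi)=\xi p^{-1}/N\bmod1$.

**Lemma 2.2.** *For each nonzero $\xi\in\mathbb Z_N$, fewer than $\lambda$ primes $p\in\mathcal P$ satisfy $\langle\theta_p(\xi)\rangle<1/(2P)$. Consequently $\mu$ has bias at most $1/(2K)$.*

*Proof.* For such a prime, there is an integer $u$ with $|u|<N/(2P)$ and $pu\equiv\xi\pmod N$. Since $|pu|<N/2$, the integer $pu$ is the representative of $\xi$ in $(-N/2,N/2]$. This representative is nonzero and has fewer than $\lambda$ prime factors. By (2.5),

$$|\mathbb E\,e(\xi x/N)|=\Big|\frac1J\sum_pG(\theta_p(\xi))\Big|\le\frac\lambda J+2^{-q}\le\frac1{2K}.\qquad∎$$

### 2.3. From matrix blocks to cyclic groups

First let $d=1$. Split the index square $[0,m)^2$ into four equal squares. Keep splitting the squares that contain $(0,0)$ or $(m-1,m-1)$ until their side is one. Call the resulting squares *tiles*. There are at most eight tiles of each side length.

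The tile $[x_0,x_0+b)\times[y_0,y_0+b)$ has *center* $c=x_0+y_0+b-1$, and $|x+y-c|\le b-1$ on it. If $b\ge2$, then $b\le x_0+y_0\le2m-3b$, so

$$[c-2b+1,\;c+2b-1]\subseteq[0,2m-2].\tag{2.7}$$

For general $d$, a tile is a product of one-dimensional tiles. It has sides $b_1,\dots,b_d$ and center $c\in\mathbb Z^d$. These $O(\log^dm)$ tiles partition the entries of $H$.

Fix a tile and an integer $\nu\ge1$, and put $\varepsilon_\nu=\exp(-\nu/18)$. Define the window

$$\varphi(z)=\prod_{i=1}^d\psi\Big(\cos^2\frac{\pi z_i}{4b_i}\Big),\qquad\psi(t)=\sum_{\nu/3\le j\le\nu}\binom\nu jt^j(1-t)^{\nu-j}.$$

It takes values between $0$ and $1$ and is a combination of at most $(2\nu+1)^d$ plane waves. Hoeffding's inequality gives $\psi(t)\ge1-\varepsilon_\nu$ for $1/2\le t\le1$ and $\psi(t)\le\varepsilon_\nu$ for $0\le t\le1/6$. Since $\cos^2(3\pi/8)<1/6$,

$$\begin{aligned}\varphi(z)&\ge1-d\varepsilon_\nu&&\text{if }|z_i|\le b_i\text{ for all }i,\\ \varphi(z)&\le\varepsilon_\nu&&\text{if }3b_i/2\le|z_i|\le2b_i\text{ for some }i.\end{aligned}\tag{2.8}$$

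Let $N=\prod_i4b_i$, and define the additive map $\iota(z)=\sum_iz_i\prod_{j<i}4b_j\bmod N$. Each residue has a unique representative $z\in\prod_i(-2b_i,2b_i]$. For these representatives, set

$$f(\iota(z))=\varphi(z)h(c+z).\tag{2.9}$$

**Lemma 2.3.** *With $K=256^d(2\nu+1)^dk$, the function (2.9) satisfies*

$$\eta_K(C_f)\le\eta_k(H)+\varepsilon_\nu\|H\|_{\max}.$$

*Moreover, $|h(x+y)-f(\iota(x+y-c))|\le d\varepsilon_\nu\|H\|_{\max}$ on the tile.*

*Proof.* The second claim follows from (2.8). For the first, divide the box of representatives into boxes with sides $b_i'=\lceil b_i/4\rceil$. This divides $C_f$ into at most $256^d$ blocks.

Suppose that every argument of $f$ in a block has a representative with some $|z_i|\ge3b_i/2$. By (2.8), the block may be replaced by zero with error at most $\varepsilon_\nu\|H\|_{\max}$.

Otherwise, one argument has $|z_i|<3b_i/2$ for all $i$. The others are obtained by changing each $z_i$ by at most $2b_i'-2$, which keeps $|z_i|\le2b_i-1$. No wrap-around occurs. For some $z^0$, the block is thus the entrywise product of

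$$\big(\varphi(z^0+u+u')\big)\quad\text{and}\quad\big(h(c+z^0+u+u')\big),\qquad u,u'\in\prod_i[0,b_i').$$

By (2.7), an argument of $h$ can leave $[0,2m-2]$ only in a coordinate with $b_i=1$, and then the whole block vanishes. In the remaining case, each $c_i+z_i^0$ is a sum of two integers in $[0,m-b_i']$, so the second factor is a submatrix of $H$.

The first factor has rank at most $(2\nu+1)^d$ and entries between $0$ and $1$. The block is therefore entrywise within $\eta_k(H)$ of a matrix of rank at most $(2\nu+1)^dk$. Summing the ranks over the blocks finishes the proof. ∎

### 2.4. Accuracy of the proxy points

The purpose of a proxy set is that a linear relation among columns, checked only at the proxy points, should hold at all points. We now show that one set does this for every kernel.

**Theorem 2.4.** *Let $m\ge4$ be a power of two and $1\le k\le m^d$. There is an explicit set $Z\subseteq[0,m)^d$ of $O(k^2\log^{3d+4}m)$ points such that, for every matrix $H$ of the form (2.1) and every vector $a$,*

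$$\|Ha\|_\infty\le C\sqrt{k\log^d(2k)}\,\Big(\max_{x\in Z}|(Ha)_x|+\eta_k(H)\|a\|_1\Big).$$

*Proof.* Choose $\nu=O(\log2k)$ such that $(d+10\sqrt K)\varepsilon_\nu\le1/2$, with $K$ as in Lemma 2.3, and take $q=\lceil\log_24K\rceil$. Let $\mathcal S(m,k)$ consist of the points $c+z\in[0,2m-2]^d$, over all tiles, for which $z$ represents a point of $\operatorname{supp}\mu$. Its size is $O(k^2\log^{3d+4}m)$.

Apply Lemma 2.3 and (2.4) on a tile containing a largest entry of $H$. By the choice of $\nu$, the terms containing $\varepsilon_\nu$ can be absorbed on the left. This gives

$$\|h\|_\infty\le20\sqrt K\Big(\max_{\mathcal S(m,k)}|h|+\eta_k(H)\Big).\tag{2.10}$$

Now fix $o\in\{0,1\}^d$, and let $h_o(s)=(Ha)_{o+s}$ on $[0,m-2]^d$. The matrix of $h_o$, with side $m/2$, is

$$H_o=\sum_ya_y\big(h(o+y+u+u')\big)_{u,u'\in[0,m/2)^d}.$$

Write $o+y=x^0+y^0$ with $x^0\in\{0,m/2\}^d$ and $y^0\in[0,m/2]^d$. Each matrix in the sum is then a submatrix of $H$ on one of $2^d$ fixed row sets. Replace these submatrices by those of a best rank-$k$ approximation of $H$. The terms with a common row set then have a common column space of dimension at most $k$. Hence

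$$\eta_{2^dk}(H_o)\le\eta_k(H)\|a\|_1.$$

Apply (2.10) to each $h_o$, and take $Z=\mathcal S(m/2,2^dk)+\{0,1\}^d$. ∎

For example, suppose that an interpolative decomposition $H_{Z\times Y}\approx H_{Z\times Y'}W$ has entrywise error $\tau$, and that the columns of $W$ have $\ell^1$-norm at most $\Lambda$. On all rows of $H$, the same $W$ then has error at most

$$C\sqrt{k\log^d(2k)}\,\big(\tau+(1+\Lambda)\eta_k(H)\big).$$

The prefactor depends on neither the kernel nor the size of the grid.

## 3. Sublinear-complexity HSS approximations of general Toeplitz matrices

An interpolative decomposition still refers to whole columns of the matrix. To obtain generators of polylogarithmic size, we compute the local trigonometric sums themselves. Exponentials give exactly nested bases, so no error accumulates across levels.

### 3.1. Review of HSS forms with shared generators

Let $n=2^L$ and $T=(t_{x-y})_{0\le x,y<n}$. As in [12], we use the same generators at all nodes of a level. An *HSS form of rank $r$ with shared generators* is a matrix $\tilde T=\tilde T_L$ defined by $\tilde T_0=(t_0)$ and

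$$\tilde T_{l+1}=\begin{pmatrix}\tilde T_l&U_lB_l^-V_l^T\\U_lB_l^+V_l^T&\tilde T_l\end{pmatrix},\qquad\begin{aligned}U_{l+1}&=\operatorname{diag}(U_l,U_l)R_l,\\V_{l+1}&=\operatorname{diag}(V_l,V_l)W_l.\end{aligned}\tag{3.1}$$

Here $U_l$ and $V_l$ have $2^l$ rows and at most $r$ columns. Only $t_0,U_0,V_0$ and the matrices $R_l,W_l,B_l^\pm$ are stored, for a total of $O(r^2L)$ numbers. A *block row* at level $l$ is the submatrix whose rows form a dyadic interval of length $2^l$ and whose columns form its complement.

### 3.2. Recovering the local expansions

We use the notation of Section 2.2 with $q=\lceil\log_2(4K/\varepsilon)\rceil$, where $0<\varepsilon<1$. Let $M$ be the least power of two with $M\ge32Pq$.

**Proposition 3.1.** *There is a deterministic algorithm that reads $f:\mathbb Z_N\to\mathbb C$ on $\lambda+1$ fixed translates of $\operatorname{supp}\mu$, uses $O(\lambda JM\log M)$ operations, and returns a sum $\tilde F$ of at most $K$ Fourier terms with*

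$$\|f-\tilde F\|_\infty\le C\sqrt{K\lambda}\,\big(\eta_K(C_f)+\varepsilon\|f\|_\infty\big).$$

*Proof.* For $p\in\mathcal P$ and $\xi\in\mathbb Z_N$, let $\beta_p(\xi)/M$ be a multiple of $1/M$ nearest to $\theta_p(\xi)$ modulo one. Put $\gamma_p(\xi)=G(\theta_p(\xi)-\beta_p(\xi)/M)$. Then $|\gamma_p(\xi)-1|\le4\pi Pq/M<1/2$. The algorithm has four steps.

1. For $p\in\mathcal P$ and $0\le j\le\lambda$, compute by an FFT
$$y_{p,j}(\beta)=\sum_sg_s\,e(-s\beta/M)\,f(N/2^j+sp^{-1}),\qquad\beta\in\mathbb Z_M.$$
2. Decode a frequency $a_\lambda$ from each pair $(p,\beta)$, starting with $a_0=0$. Set $a_j=a_{j-1}$ if
$$\operatorname{Re}\big(y_{p,j}(\beta)\overline{y_{p,0}(\beta)}\,e(-a_{j-1}/2^j)\big)\ge0,$$
and set $a_j=a_{j-1}+2^{j-1}$ otherwise.
3. Call $\xi$ a candidate if it is decoded for more than half of the primes. For a candidate, let $\tilde c_\xi$ be the median over $p$ of $y_{p,0}(\beta_p(\xi))/\gamma_p(\xi)$, taken separately in the real and imaginary parts. For all other $\xi$, let $\tilde c_\xi=0$.
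4. Return the sum $\tilde F$ formed from the $K$ largest coefficients $\tilde c_\xi$.

There are at most $2M$ candidates, and they can be found by sorting. The stated cost follows.

For the error, let $\eta=\eta_K(C_f)$ and write $f=F+v$ as in Proposition 2.1. Put $c=\hat F$, and let $\Omega$ be its support. For every $\xi\in\mathbb Z_N$, define

$$\rho_{p,j}(\xi)=y_{p,j}(\beta_p(\xi))-\gamma_p(\xi)c_\xi e(\xi/2^j),\qquad\rho_p(\xi)^2=\sum_{j=0}^\lambda|\rho_{p,j}(\xi)|^2.$$

Let $\rho(\xi)$ be the median of the $\rho_p(\xi)$. It is well defined because $J$ is odd.

We first show that

$$|\tilde c_\xi-c_\xi|\le4\rho(\xi)\qquad\text{for all }\xi.\tag{3.2}$$

For a candidate, more than half of the estimates in step 3 are within $2\rho(\xi)$ of $c_\xi$, which gives (3.2). Next suppose that $|c_\xi|>4\rho(\xi)$. For more than half of the primes, each $y_{p,j}(\beta_p(\xi))$ then differs in phase by less than $\pi/6$ from $\gamma_p(\xi)c_\xi e(\xi/2^j)$. If $a_{j-1}\equiv\xi\pmod{2^{j-1}}$, then $e((\xi-a_{j-1})/2^j)=\pm1$, and step 2 finds this sign correctly. By induction on $j$, these primes decode $\xi$, so $\xi$ is a candidate. This proves (3.2) for noncandidates as well.

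Next we bound $\rho$ on an arbitrary set $\Xi\supseteq\Omega$ with $|\Xi|\le2K$. Call $\xi\in\Xi$ *isolated by $p$* if $\langle\theta_p(\xi-\xi')\rangle\ge1/(2P)$ for all other $\xi'\in\Xi$. Fix $p$ and $j$.

For an isolated $\xi$, (2.5) shows that $F$ contributes at most $2^{-q}\|c\|_1\le2^{-q}\sqrt K\|f\|_\infty$ to $\rho_{p,j}(\xi)$. Also, the grid points $\beta_p(\xi)/M$ of the isolated frequencies are at least $1/(4P)$ apart. The corresponding exponentials have a Gram matrix, with respect to the weights $g_s$, of norm at most $1+2K2^{-q}\le2$. Therefore

$$\sum_{\xi\text{ isolated by }p}|\rho_{p,j}(\xi)|^2\le4\sum_sg_s|v(N/2^j+sp^{-1})|^2+\varepsilon^2\|f\|_\infty^2.$$

By (2.3), the average of the right side over $p$ is at most $64\eta^2+\varepsilon^2\|f\|_\infty^2$.

By Lemma 2.2, each $\xi\in\Xi$ fails to be isolated for fewer than $2K\lambda<J/4$ primes. So for at least $J/4$ primes, it is isolated and also satisfies $\rho_p(\xi)\ge\rho(\xi)$. Summing over $p$ and $j$ gives

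$$\sum_{\xi\in\Xi}\rho(\xi)^2\le4(\lambda+1)\big(64\eta^2+\varepsilon^2\|f\|_\infty^2\big).\tag{3.3}$$

Finally, let $\Xi$ be the union of $\Omega$ and the frequencies of $\tilde F$. The coefficient vector $c'$ of $\tilde F$ is a best $K$-term approximation of the restriction $\tilde c|_\Xi$. Hence $\|c'-c\|_2\le2\|\tilde c|_\Xi-c\|_2$. Combine this with (3.2), (3.3) and

$$\|f-\tilde F\|_\infty\le\|v\|_\infty+\sqrt{2K}\,\|c'-c\|_2.\qquad∎$$

**Corollary 3.2.** *Let $H$ have the form (2.1), let $1\le k\le m^d$ and $0<\delta\le1/2$, and put $w=\log(m/\delta)$. A deterministic algorithm reads $h$ at $O(k^2w^{3d+5})$ points that do not depend on $h$. In $O(k^2w^{3d+6})$ operations, it returns an approximation $\tilde H$ with*

$$\|H-\tilde H\|_{\max}\le C\sqrt{kw^d\log m}\;\eta_k(H)+\delta\|H\|_{\max}.$$

*On each tile, $\tilde H_{xy}$ is a linear combination of $O(kw^d)$ functions $e(\theta\cdot(x+y))$ with $\theta\in\mathbb R^d$.*

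*Proof.* Take $\nu=\lceil C'w\rceil$ and $\varepsilon=\varepsilon_\nu$. On each tile, apply Proposition 3.1 to (2.9), and set $\tilde H_{xy}=\tilde F(\iota(x+y-c))$. Here $K=O(kw^d)$ and $\lambda=O(\log m)$. By Lemma 2.3, the error is at most

$$C\sqrt{K\lambda}\,\eta_k(H)+(d+2C\sqrt{K\lambda})\,\varepsilon_\nu\|H\|_{\max}.$$

The last coefficient is at most $\delta$ when the constant $C'$ is large enough.

We have $J=O(kw^{d+1})$, $P=O(kw^{d+2})$, $q=O(w)$ and $M=O(kw^{d+3})$. Each of the $O(w^d)$ tiles needs $O(\lambda JM)$ values of $h$, and each value of the window costs $O(w)$ operations. The counts follow. ∎

### 3.3. Constructing the generators

After a reversal of columns or rows, the two largest off-diagonal blocks of $T$ become

$$H^\pm=\big(t_{\pm(1+x+y)}\big)_{0\le x,y<n/2}.$$

Thus $\tau_k(T)=\max\{\eta_k(H^+),\eta_k(H^-)\}$.

**Theorem 3.3.** *Let $n=2^L\ge4$, $1\le k\le n/2$ and $0<\delta\le1/2$. There is an explicit set of $O(k^2\log^8(n/\delta))$ diagonals, depending only on $n,k,\delta$, with the following property. From these diagonals of any complex $n\times n$ Toeplitz matrix $T$, a deterministic algorithm computes an HSS form $\tilde T$ with shared generators that satisfies*

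$$\|T-\tilde T\|_{\max}\le C\sqrt{k\log n\log(n/\delta)}\;\tau_k(T)+\delta\|T\|_{\max}.$$

*Its rank is $r=O(k\log n\log(n/\delta))$, and the cost is $O(k^2\log^9(n/\delta))$ operations.*

*Proof.* Read $t_0$, and apply Corollary 3.2 with $d=1$ to $H^+$ and $H^-$. Up to the same reversals, the sibling blocks of $T$ at level $l$ are the leading $2^l\times2^l$ submatrices of $H^\pm$. Replace them by the corresponding submatrices of $\tilde H^\pm$. This defines $\tilde T$ and gives the error bound.

It remains to write $\tilde T$ in the form (3.1). Let $\Theta_b$ contain the frequencies used on tiles of side $b$, together with their negatives, and let $\Theta=\bigcup_b\Theta_b$. Then $|\Theta_b|=O(k\log(n/\delta))$. Take as the columns of $U_l=V_l$ the following functions on $[0,2^l)$:

- the functions $e(\theta x)$ with $\theta\in\Theta$;
- the functions $\mathbf 1_I(x)e(\theta x)$, where $I$ is one of the first two or last two dyadic intervals of some length $b\le2^l$, and $\theta\in\Theta_b$.

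There are $O(k\log n\log(n/\delta))$ columns.

Restrict a column of $U_{l+1}$ to one half of its domain, and translate that half to the origin. The result is zero or a multiple of a column of $U_l$. Indeed, an interval $I$ of length at least $2^l$ gives zero or a function of the first type. A shorter interval remains among the first two or last two intervals of its half. This defines $R_l=W_l$, with at most two nonzero entries in each column.

The leading $2^l\times2^l$ submatrix of $\tilde H^\pm$ is a union of tiles. Their sides $I,I'$ are among the first two or last two dyadic intervals of their length in $[0,2^l)$. On each tile, the submatrix is a combination of the products

$$\mathbf 1_I(x)e(\theta x)\cdot\mathbf 1_{I'}(y)e(\theta y).$$

Reversal maps each column of $U_l$ to a multiple of a column of $U_l$. Hence the computed coefficients, multiplied by known phases, supply the entries of $B_l^\pm$. Writing down all generators takes $O(r^2L)$ operations, which is within the stated cost. ∎

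### 3.4. Rank reduction and inversion

The usual HSS recompression and inversion procedures [14, 16] need only one step per level when the generators are shared. Such reuse also appears in [6]. In this subsection, $\tilde T$ and $r$ are as in Theorem 3.3, $\Delta=\|T-\tilde T\|_{\max}$, and dense factorizations, including eigendecompositions, are charged cubic cost.

**Corollary 3.4.** *In $O(r^3\log n)$ further operations, one obtains an HSS form $\hat T$ of rank $4k$ with shared generators such that*

$$n^{-1}\|T-\hat T\|_F\le\Delta+\sqrt{2L}\,\big(\Delta+\tau_k(T)\big).$$

*Proof.* Let $A_l$ be the horizontal concatenation of all block rows of $\tilde T$ at level $l<L$. In the corresponding matrix for $T$, every column is a column of one of two Toeplitz matrices of size $2^l\times(n-2^l)$, one for each side of the diagonal. Each of these splits into at most two pieces with at most $n/2$ columns. Up to reversal, each piece is a submatrix of $H^+$ or $H^-$. Hence $\eta_{4k}(A_l)\le\Delta+\tau_k(T)$. Note that $A_l$ has at most $n^2$ entries.

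Put $\Pi_0=1$. Given $\Pi_{l-1}$, let $Q_l=\operatorname{diag}(\Pi_{l-1},\Pi_{l-1})$. Let $\Pi_l$ project orthogonally onto the $4k$ leading left singular vectors of $Q_lA_l$, or onto its range if the rank is smaller. The ranges of these projectors form nested bases, and

$$\|(Q_l-\Pi_l)A_l\|_F\le n\big(\Delta+\tau_k(T)\big).$$

The identity $I-\Pi_j=\sum_{l=1}^jI\otimes(Q_l-\Pi_l)$ is a decomposition into mutually orthogonal projectors. Multiplying each sibling block at each level $j$ on the left by $\Pi_j$ therefore causes a total squared error of $\sum_l\|(Q_l-\Pi_l)A_l\|_F^2$. Treat the columns in the same way, and use

$$\|X-\Pi X\Pi'\|_F^2\le\|(I-\Pi)X\|_F^2+\|X(I-\Pi')\|_F^2.$$

This proves the error bound.

For the cost, orthonormalize the original bases from the bottom level upward. The matrix $A_lA_l^*$ is the sum of the two diagonal blocks of $A_{l+1}A_{l+1}^*$ and of $2^{L-l-1}XX^*$ for the two sibling blocks $X$ at level $l$. Here $A_L$ is empty. All these Gram matrices and projectors can thus be computed in coordinates of dimension $O(r)$. ∎

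**Corollary 3.5.** *Suppose that $(T+T^*)/2\succeq\sigma I$ with $\sigma>0$, and that $\zeta=n\Delta/\sigma\le1/2$. In $O(r^3\log n)$ further operations, one obtains $\log|\det\tilde T|$ and a representation of $\tilde T^{-1}$ that yields any entry in $O(r^2\log n)$ operations. Moreover,*

$$\|T^{-1}-\tilde T^{-1}\|_2\le\frac{2\zeta}\sigma,\qquad\big|\log|\det T|-\log|\det\tilde T|\big|\le2\sqrt n\,\zeta.$$

*Proof.* We have $\|T-\tilde T\|_F\le\zeta\sigma$. So $\tilde T$ and its principal submatrices $\tilde T_l$ have Hermitian part at least $\sigma I/2$. They are invertible, and the resolvent identity gives the first bound. The eigenvalues $z_i$ of $T^{-1}(\tilde T-T)$ satisfy $|z_i|\le1/2$ and $\sum|z_i|\le\sqrt n\,\zeta$. The second bound follows from $|\log|1+z_i||\le2|z_i|$.

Put $E_l=V_l^T\tilde T_l^{-1}U_l$, $X_l=\tilde T_l^{-1}U_l$ and $Y_l=V_l^T\tilde T_l^{-1}$. Write $A^\oplus=\operatorname{diag}(A,A)$, and let

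$$B_l=\begin{pmatrix}0&B_l^-\\B_l^+&0\end{pmatrix},\qquad S_l=I+B_lE_l^\oplus.$$

The determinant lemma gives $\det\tilde T_{l+1}=(\det\tilde T_l)^2\det S_l$, so $S_l$ is invertible. The Woodbury identity gives

$$\begin{aligned}\tilde T_{l+1}^{-1}&=(\tilde T_l^{-1})^\oplus-X_l^\oplus S_l^{-1}B_lY_l^\oplus,&E_{l+1}&=W_l^TE_l^\oplus S_l^{-1}R_l,\\X_{l+1}&=X_l^\oplus S_l^{-1}R_l,&Y_{l+1}&=W_l^T(I+E_l^\oplus B_l)^{-1}Y_l^\oplus.\end{aligned}$$

Only matrices of order $O(r)$ need to be formed. An entry of the inverse requires one row of $X_l$ and one column of $Y_l$ at each level. ∎

## 4. Discussion and lower bounds

Analytic information remains useful for bounding $\tau_k(T)$, but the algorithm never needs to be given it.

**Example 1.** Suppose that

$$t_s=\sum_{j=1}^\ell e(\theta_js)f_j(s),\qquad1\le s<n,$$

with real $\theta_j$, and that $t_{-s}$ has a similar expansion. Assume that each $f_j$ is analytic and bounded by $\Lambda$ on the disk $|z-n/2|\le n/2-1$.

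For a tile of side $b\ge2$, this disk contains the disk of radius $2b-1$ about $1+c$, by (2.7). The Taylor series of $f_j$ therefore converges on the tile with ratio less than $1/2$. For $0<\varepsilon\le1/2$, it follows that $\tau_k(T)\le\ell\Lambda\varepsilon$ for some $k=O(\ell\log n\log(1/\varepsilon))$.

The case $\ell=1$, $\theta_1=0$ contains the univalent kernels of [12], by the growth bound proved there. The case $\ell=2$ contains their cosine example and the prolate matrices $t_s=\sin(\omega s)/(\pi s)$, uniformly in real $\omega$. The frequencies need not be known, and an arbitrary perturbation of size $\varepsilon'$ in every $t_s$ increases $\tau_k(T)$ by at most $\varepsilon'$.

Let $\sigma^{(k)}(T)$ be the larger of $\sigma_{k+1}(H^+)$ and $\sigma_{k+1}(H^-)$. Replacing $\delta$ by $\delta/n$ in Theorem 3.3 gives

$$\|T-\tilde T\|_2\le Cn\sqrt k\,\log(n/\delta)\,\sigma^{(k)}(T)+\delta\|T\|_2.$$

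The next result shows that the factor $\sqrt k$ in (1.1) is necessary up to logarithms. The same is true of the factor $n$ here for deterministic algorithms that read polylogarithmically many diagonals.

**Proposition 4.1.** *Let $k\ge1$ and $0\le\delta\le1/2$.*

*(a) Suppose that an algorithm, possibly adaptive and randomized, reads at most $(n-1)/4$ diagonals. If for every Toeplitz $T$ it achieves $\|T-\tilde T\|_{\max}\le\alpha\tau_k(T)+\delta\|T\|_{\max}$ with probability at least $2/3$, then $\alpha\ge\frac14\sqrt{k/\log n}$.*

*(b) Suppose that a deterministic algorithm reads at most $s$ diagonals, where $1\le s<n$. If for every Toeplitz $T$ it achieves $\|T-\tilde T\|_2\le\alpha\sigma^{(k)}(T)+\delta\|T\|_2$, then $\alpha\ge(n-s)/(2s)$.*

*Both statements hold regardless of the format of the output.*

*Proof.* (a) We use the known fact that the identity is entrywise close to low rank; see [3]. Choose $n$ independent uniform vectors in $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality and a union bound, their Gram matrix $\Gamma$ satisfies $\|\Gamma-I\|_{\max}\le2\sqrt{\log n/k}$ with positive probability. If $T$ has ones on a single diagonal and zeros elsewhere, comparison with $T\Gamma$ gives $\tau_k(T)\le2\sqrt{\log n/k}$.

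On the zero matrix, the algorithm returns zero with probability at least $2/3$. Some subdiagonal is read with probability at most $1/4$. Place the ones on that subdiagonal. The algorithm then returns zero with probability at least $5/12$. Since $5/12+2/3>1$, the zero output must satisfy the guarantee. Thus $1\le2\alpha\sqrt{\log n/k}+\delta$.

(b) Let $T$ vanish on the diagonals that are read when the input is zero, and let all its other entries be one. The algorithm returns zero on $T$. This matrix is within spectral distance $s$ of the all-ones matrix, so $\sigma^{(k)}(T)\le s$ and $\|T\|_2\ge n-s$. ∎

Our results are complexity bounds in exact arithmetic. The constants and logarithmic exponents are large, and we make no claim about floating-point performance. On univalent kernels, the operation count in [12] is smaller than ours.

## 5. Extensions

Corollary 3.2 holds in every fixed dimension, so it also covers multilevel Toeplitz matrices. Several variables and more general Toeplitz matrices are among the directions proposed in [12].

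**Corollary 5.1.** *Let $n\ge2$ be a power of two, $1\le k\le n^d$, $0<\delta\le1/2$ and $w=\log(n/\delta)$. Partition $T=(t_{x-y})_{x,y\in[0,n)^d}$ into blocks indexed by pairs of dyadic cubes of equal side whose distance is at most $C$ times that side, as in the fast multipole method. Suppose that every block is entrywise within $\tau$ of rank $k$. Then, in $O(k^2w^{3d+7})$ deterministic operations, one obtains explicit expansions of rank $O(kw^{2d})$ for all blocks, with entrywise error at most*

$$C\sqrt{kw^{d+1}}\;\tau+\delta\|T\|_{\max}.$$

*Proof.* A block is determined by the side $m$ of its cubes and their relative position, so there are $O(\log n)$ possible blocks. Read those with $m=1$ directly. Apply Corollary 3.2 to the others, with rank parameter $\min(k,m^d)$, and sum the ranks over the tiles. ∎

The logarithmic dependence on the grid size also allows scattered points. Let $X,Y\subset\mathbb R^d$ be axis-parallel unit cubes, and let $\kappa$ be $\Lambda$-Lipschitz on $X-Y$ in the maximum norm. Suppose that $\kappa(x-y)$ is uniformly within $\tau$ of a sum of $k$ products of a function of $x$ and a function of $y$. Rounding $x$ and $y$ to grids of spacing $1/m$ changes the kernel by at most $2\Lambda/m$. Corollary 3.2 therefore gives a separable expansion on all of $X\times Y$, with $\tau$ in place of $\eta_k(H)$ and this additional error. Since $m$ enters the cost only through its logarithm, so does the Lipschitz constant.

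Two questions remain open. The first is whether the rank $O(k)$ of Corollary 3.4 can be combined with an entrywise error bound like (1.1). The second is whether an explicit set of $k\operatorname{polylog}(n/\delta)$ diagonals can replace the set of size $k^2\operatorname{polylog}(n/\delta)$ used here.
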